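\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Pruning NESTANets: The optimal redundancy for stable analysis-sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NESTANets are neural networks that stably recover signals in $\C^N$ whose coefficients in a frame of $M$ vectors are approximately $s$-sparse. They have one neuron per frame vector in every unrolled iteration, so their width grows with the redundancy of the frame. We ask how many frame vectors are needed to retain the recovery guarantee for the original signal model. We show that the worst-case answer is of order
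\[
N\log\big(2\min\{s,\ N,\ M/s,\ M/N\}\big).
\]
Every frame has a weighted subframe of this size that works for all signals, all noise levels and all measurement matrices with the robust null space property. Unrolling then gives networks of width $O(N\log N)$, however large $M$ is, with the same depth and error bounds up to constants. Conversely, some frames have no adequate subframe of smaller order, even for one fixed measurement matrix. The main tool is a sparsification theorem of optimal size for the capped $\ell^1$ loss. We prove it by a duality between partial colourings and random linear sketches.
\end{abstract}

\section{Introduction}

Many problems in imaging require the reconstruction of a vector $x\in\C^N$ from incomplete and noisy data
\[
y=Ax+e,\qquad A\in\C^{m\times N},\qquad \|e\|_2\le\eta .
\]
In the \emph{analysis-sparse} model, one assumes that $W^*x$ is close to an $s$-sparse vector, where the columns $w_1,\dots,w_M$ of $W\in\C^{N\times M}$ form a frame \cite{CENR}. The standard reconstruction minimizes $\|W^*x\|_1$ among the vectors consistent with the data.

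\subsection{The cost of redundancy}

Building on \cite{CAH}, Neyra-Nesterenko and Adcock \cite{NA} turned this reconstruction into a neural network by unrolling a restarted version of the NESTA algorithm \cite{BBC}. Under the robust null space property, their \emph{NESTANets} reach accuracy $O(\chi)$ with $O(\sqrt{M/s}\,\log(1/\chi))$ layers and width $3N+M$. The restart scheme has since been made parameter-free \cite{ACN}.

The depth depends on $M$ only through the fraction $s/M$ of significant coefficients. The width depends on $M$ itself, which may be far larger than $N$. This happens for translation-invariant systems with many scales and directions, and for difference operators on dense graphs. The role of redundancy in analysis-sparse recovery is discussed in \cite{Ma,GKM}.

\subsection{Contributions and related work}

We study the following question: \emph{how many vectors of a frame must be kept in order to recover every signal that is approximately sparse in the whole frame?} In terms of the network, we delete neurons from each analysis layer and rescale the outputs of those that remain. We determine the answer up to a constant factor.

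The closest earlier results concern the preservation of norms. A weighted subframe of size $O(N)$ can preserve $\|W^*x\|_2$ for all $x$ \cite{BSS}, and one of size $O(N\log N)$ can preserve $\|W^*x\|_1$ \cite{Tal}. A recent preprint \cite{RR26} removes the latter logarithm. Such results do not answer our question. They allow an error $\eps\|W^*x\|_1$ in the objective, whereas stable recovery needs an error comparable to the \emph{tail} of $W^*x$, which may be arbitrarily smaller. Results on $\ell^1$ regression \cite{CD,PPP} control the relevant differences of objective values, but for one signal at a time.

To control all tails at once, we sparsify the capped loss $\sum_i\min\{|w_i^*x|,1\}$. Bounded losses of this type are reduced to $\mathrm{poly}(N\log M)$ terms in \cite{CWW}. The nearly linear bounds of \cite{JLLS} carry polylogarithmic factors and rely on a growth condition, which a bounded loss satisfies only on a bounded range. The limiting case of Hamming weight is treated in \cite{KPS,BG}, also with polylogarithmic factors. We obtain $O(N\log(2M/N))$ terms with no restriction on $x$ or $W$, and show that this order is optimal. To our knowledge, both this result and its consequence for recovery are new.

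The proof draws on several known ideas. Sparsification by repeated partial colouring is from \cite{RR20}. The way we force coordinates to the boundary of a box follows \cite{Rot,ES}. A duality between partial colourings and one-way communication is used for matrix discrepancy in \cite{HRS}. Our sketches are versions of the stable and L\'evy sketches of \cite{Ind,KNW,PW}. What we add is a direct passage from a low-dimensional sketch to a partial colouring with small \emph{relative} error.

\subsection{Outline}

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:prune} constructs the subframe, and Section~\ref{sec:nesta} analyses restarted NESTA on it. Section~\ref{sec:lower} describes frames that cannot be pruned further. The proofs of the main results are completed in Section~\ref{sec:final}.

\section{Results and discussion}\label{sec:results}

\subsection{Main results: subframes of optimal size}

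We use the setting of \cite{NA}. The frame is normalized so that
\begin{equation}\label{eq:frame}
\|x\|_2^2\le\|W^*x\|_2^2\le\beta\|x\|_2^2,\qquad x\in\C^N .
\end{equation}
For an integer $1\le s\le M$, let $\sigma_s(z)$ be the $\ell^1$ distance from $z\in\C^M$ to the $s$-sparse vectors. Write $[M]=\{1,\dots,M\}$, and let $z_S$ be the restriction of $z$ to $S\subseteq[M]$.

\begin{definition}
The pair $(A,W)$ has the \emph{robust null space property (rNSP)} of order $s$, with constants $0<\rho<1$ and $\gamma>0$, if
\[
\|(W^*v)_S\|_2\le\frac{\rho}{\sqrt s}\|(W^*v)_{S^c}\|_1+\gamma\|Av\|_2
\qquad\text{for all } v\in\C^N,\ |S|\le s .
\]
\end{definition}

Given $\eta\ge0$ and $\chi>0$, the model class is
\[
\mathbb I=\big\{(x,e):\ \|x\|_2\le1,\ \|e\|_2\le\eta,\ \sigma_s(W^*x)/\sqrt s+\eta\le\chi\big\}.
\]
A \emph{weighted subframe} is given by a vector $\omega\in[0,\infty)^M$, and its \emph{size} is $|\supp\omega|$. We put $\|z\|_{1,\omega}=\sum_i\omega_i|z_i|$ and consider the problem
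\begin{equation}\label{eq:qcbp}
\min_{x'\in\C^N}\|W^*x'\|_{1,\omega}\quad\text{subject to}\quad\|Ax'-y\|_2\le\eta .
\end{equation}
The class $\mathbb I$, the tail $\sigma_s$ and the rNSP always refer to the full, unweighted frame. Finally, let
\[
\Lambda=\min\{s,\ N,\ M/s,\ M/N\}.
\]
The letter $C$ denotes absolute constants, and $C_\rho,c_\rho$ denote positive constants depending only on $\rho$. Their values may change between occurrences.

\begin{theorem}[Pruned NESTANets]\label{thm:main}
Let $W$ satisfy \eqref{eq:frame}, and let $1\le s\le M$ and $0<\rho<1$. There is a weighted subframe $\omega$ of size at most $C_\rho N\log(2\Lambda)$ such that the following hold for every $A$ and $\gamma$ for which $(A,W)$ has the rNSP of order $s$ with constants $\rho,\gamma$.
\begin{enumerate}
\item[(a)] If $x\in\C^N$ and $y=Ax+e$ with $\|e\|_2\le\eta$, then every minimizer $\hat x$ of \eqref{eq:qcbp} satisfies
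\[
\|x-\hat x\|_2\le\frac{40}{1-\rho}\Big(\frac{\sigma_s(W^*x)}{\sqrt s}+\gamma\eta\Big).
\]
\item[(b)] Suppose that $AA^*=\nu I$ with $\nu>0$. For all $\eta\ge0$, $\chi>0$, $0<r<1$ and $k\ge1$, unrolling restarted NESTA for \eqref{eq:qcbp} gives a network $\cN$, in the class of \cite[Sec.~4.1]{NA}, with
\[
\|x-\cN(Ax+e)\|_2\le c_1\chi+r^k\qquad\text{for all }(x,e)\in\mathbb I .
\]
It has at most $c_2\sqrt{M/s}\,k$ layers and width at most $C_\rho N\log(2\Lambda)$. Here $c_1=c_1(\rho,\gamma,r)$ and $c_2=c_2(\rho,\beta,r)$.
\end{enumerate}
\end{theorem}

The size cannot be reduced, even if the subframe may depend on $A$ and an arbitrarily large error constant is allowed.

\begin{theorem}[Optimality]\label{thm:lower}
Let $0<\rho<1$ and $\gamma,D>0$, and suppose that $\Lambda\ge C_\rho$. There are $W\in\C^{N\times M}$ satisfying \eqref{eq:frame} with $\beta=2$, and $A$ with $AA^*=\nu I$, such that $(A,W)$ has the rNSP of order $s$ with constants $\rho,\gamma$ and the following holds. For every weighted subframe of size less than $c_\rho N\log\Lambda$, there are $x$ with $\|x\|_2\le1$ and a minimizer $\hat x$ of \eqref{eq:qcbp}, with $y=Ax$ and $\eta=0$, such that
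\[
\|x-\hat x\|_2>D\,\sigma_s(W^*x)/\sqrt s .
\]
\end{theorem}

Our third result concerns the capped losses
\[
\Gamma(z)=\sum_{i=1}^M\min\{|z_i|,1\},\qquad
\Gamma_\omega(z)=\sum_{i=1}^M\omega_i\min\{|z_i|,1\}.
\]

\begin{theorem}[All sparsity levels at once]\label{thm:all}
For every frame $W\in\C^{N\times M}$ and $0<\eps<1$, there is a weighted subframe of size at most $C\eps^{-5}N\log(2M/N)$ such that
\begin{equation}\label{eq:all}
|\Gamma_\omega(W^*x)-\Gamma(W^*x)|\le\eps\,\Gamma(W^*x)\qquad\text{for all }x\in\C^N .
\end{equation}
For all $M\ge N$, there is a frame for which \eqref{eq:all} with $\eps=1/4$ requires size at least $N\lfloor\log_2(1+M/N)\rfloor$.
\end{theorem}

\subsection{Discussion}

First, the width in Theorem~\ref{thm:main} is $O(N\log(2N))$ for every $M$, and it is $O(N)$ when the relative sparsity $s/M$ is fixed. The subframe does not depend on $A$, $\eta$ or $\chi$, so a frame can be pruned before the measurements are designed. There is no gain in order for frames of bounded redundancy, such as the wavelets-plus-gradient transform used in \cite{NA}.

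Second, Theorem~\ref{thm:all} preserves every concave measure of sparsity. Let $f$ be concave and nondecreasing on $[0,\infty)$ with $f(0)=0$. On any finite set, $f$ agrees with a nonnegative combination of the functions $t\mapsto\min\{t/\tau,1\}$, $\tau>0$. Applying \eqref{eq:all} to $x/\tau$ therefore shows that $\sum_i\omega_if(|w_i^*x|)$ is within a factor $1\pm\eps$ of $\sum_if(|w_i^*x|)$. This covers the number of nonzero coefficients and all powers $f(t)=t^p$, $0<p\le1$, with the same weights.

Third, the results have two limitations. The weights are shown to exist, but we give no efficient algorithm for finding them. Also, Theorem~\ref{thm:lower} is a bound on subframes. It does not bound the width of arbitrary networks.

\section{Pruning a frame}\label{sec:prune}

We remove a fixed fraction of the remaining frame vectors at each step. The quantities to be preserved in a step generate a convex cone, and the error of the step is governed by the following notion of dimension.

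\subsection{Sketches of a cone}

\begin{definition}
A convex cone $\cC\subseteq[0,\infty)^n$ containing $0$ is \emph{$d$-sketchable} if there is a subspace $E\subseteq\R^n$ of dimension at most $d$ with the following property. For every $F\in\cC$ there is a symmetric random vector $Y$, taking values in $E$, such that
\begin{equation}\label{eq:sketch}
\exp(-\lambda^2F_i)\le\E\cos(\lambda Y_i)\le\exp(-F_i)\qquad\text{for all }i\in[n],\ \lambda\ge1 .
\end{equation}
\end{definition}

We work with a rounded version of the capped loss,
\[
q(t)=1-(1-|t|)_+^2,\qquad t\in\C .
\]
It is concave and nondecreasing in $|t|$, and $\min\{|t|,1\}\le q(t)\le2\min\{|t|,1\}$. By a theorem of Askey \cite[Thm.~6.20]{Wen}, the function $(1-|t|)_+^2$ is positive definite on $\R^2$. By Bochner's theorem, it is thus the characteristic function of a rotation-invariant distribution.

\begin{lemma}\label{lem:examples}
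Let $V\subseteq\C^n$ be a subspace of dimension at most $N$.
\begin{enumerate}
\item[(a)] For $u\in[0,\infty)^n$ and $p\in\{1,2\}$, the convex cone generated by the vectors $(u_i|z_i|^p)_i$, $z\in V$, is $2N$-sketchable.
\item[(b)] For $J\subseteq[n]$, the convex cone generated by the vectors $(\mathbf 1_{i\in J}\,q(z_i))_i$, $z\in V$, is $2N$-sketchable.
\item[(c)] The sum of a $d$-sketchable cone and a $d'$-sketchable cone is $(d+d')$-sketchable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An element of the cone has the form $F_i=u_i\sum_k|z_i^{(k)}|^p$, with finitely many $z^{(k)}\in V$. Take independent rotation-invariant complex Cauchy or Gaussian variables $X_k$ with $\E\cos\operatorname{Re}(X_kt)=\exp(-|t|^p)$. Set $Y_i=u_i^{1/p}\operatorname{Re}\sum_kX_kz_i^{(k)}$. Then $Y$ lies in a fixed real-linear image of $V$, and $\E\cos(\lambda Y_i)=\exp(-\lambda^pF_i)$.

(b) Let $F_i=\mathbf 1_{i\in J}\sum_ka_kq(z_i^{(k)})$ with $a_k\ge0$. Take Poisson variables $P_k$ with means $a_k$, and rotation-invariant variables $X_{kl}$ with $\E\cos\operatorname{Re}(X_{kl}t)=1-q(t)$, all independent. Set
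\[
Y_i=\mathbf 1_{i\in J}\operatorname{Re}\sum_k\sum_{l=1}^{P_k}X_{kl}z_i^{(k)} .
\]
Again $Y$ lies in a fixed real-linear image of $V$. For $i\in J$ we have $\E\cos(\lambda Y_i)=\exp(-\sum_ka_kq(\lambda z_i^{(k)}))$. Since $q(t)\le q(\lambda t)\le\lambda q(t)$ for $\lambda\ge1$, this gives \eqref{eq:sketch}.

(c) Add independent sketches. Their characteristic functions are real and multiply.
\end{proof}

Let $g_1,\dots,g_n$ be independent uniform signs. We use three standard facts \cite[Chap.~26]{SB}.
\begin{itemize}
\item \emph{Massart's lemma.} For a finite set $U\subseteq[-1,1]^n$, $\E\max_{u\in U}\langle g,u\rangle\le\sqrt{2n\log|U|}$.
\item \emph{Contraction.} If $f$ is $L$-Lipschitz, then $\E\sup_{u\in U}\sum_ig_if(u_i)\le L\,\E\sup_{u\in U}\langle g,u\rangle$ for every bounded set $U$.
\item \emph{Bounded differences.} If changing one sign changes $H(g)$ by at most $2$, then $\mathbb P(H\le\E H-t)\le\exp(-t^2/(2n))$.
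\end{itemize}
Put $\psi(t)=\sqrt{t(1+\log(1/t))}$, which is increasing on $(0,1]$.

\begin{lemma}\label{lem:rad}
Let $\cC\subseteq[0,\infty)^n$ be $d$-sketchable, where $1\le d\le n$. Then for every $S\subseteq[n]$,
\[
\E\sup_{F\in\cC}\sum_{i\in S}g_i\min\{F_i,1\}\le Cn\,\psi(d/n).
\]
\end{lemma}

\begin{proof}
Let $\delta=\sqrt{d/n}$ and $\varphi(t)=\delta^{-1}\int_1^{1+\delta}\cos(\lambda t)\,d\lambda$. If $Y$ is a sketch of $F$, then \eqref{eq:sketch} gives
\[
0\le\exp(-F_i)-\E\varphi(Y_i)\le3\delta F_i\exp(-F_i)\le2\delta .
\]
The function $\varphi$ is $2$-Lipschitz, and $|\varphi(t)|\le\min\{1,2/(\delta|t|)\}$. Divide $[-\delta^{-2},\delta^{-2})$ into half-open intervals of length at most $\delta$. This gives a step function $\bar\varphi$, vanishing outside that range and having at most $4\delta^{-3}$ jumps, with $|\bar\varphi|\le1$ and $|\bar\varphi-\varphi|\le2\delta$ on $\R$.

Let $U=\{(\bar\varphi(v_i))_i:v\in E\}$. Every vector $(\exp(-F_i))_i$ with $F\in\cC$ is within $4\delta$, in each coordinate, of the convex hull of $U$. The element of $U$ associated with $v$ is determined by which of at most $4n\delta^{-3}$ inequalities $v_i\ge t$ hold. A system of $K\ge d$ affine inequalities in $d$ variables has at most $\sum_{l\le d}\binom Kl\le(3K/d)^d$ patterns. Hence $|U|\le(12\delta^{-5})^d$, and Massart's lemma yields
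\[
\E\sup_{F\in\cC}\sum_{i\in S}g_i\exp(-F_i)\le4\delta n+\sqrt{2nd\log(12\delta^{-5})}\le Cn\,\psi(d/n).
\]
Finally, $\min\{F_i,1\}$ is a $3$-Lipschitz function of $\exp(-F_i)$, so contraction applies.
\end{proof}

\subsection{From sketches to partial colourings}

Lemma~\ref{lem:rad} is an additive estimate. Duality converts it into a relative one.

\begin{lemma}[Partial colouring]\label{lem:colour}
There is an absolute constant $\alpha>0$ with the following property. Let $\cC\subseteq[0,\infty)^n$ be $d$-sketchable, where $1\le d\le n$, and let $b\in(0,1]^n$. Then there is $\xi\in\prod_i[-b_i,b_i]$ such that $\xi_i=-b_i$ for at least $\alpha n$ indices, and
\[
|\langle\xi,F\rangle|\le C\psi(d/n)\,\|F\|_1\qquad\text{for all }F\in\cC .
\]
\end{lemma}

\begin{proof}
Let $R$ be the upper bound in Lemma~\ref{lem:rad} and put $\theta=16R/n$. The set
\[
B=\{\xi\in\R^n:\ |\langle\xi,F\rangle|\le\theta\|F\|_1\text{ for all }F\in\cC\}
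\]
is closed, convex and symmetric. For $S\subseteq[n]$, define
\[
H_S(g)=\max\{\langle g,\xi\rangle:\ \xi\in B\cap[-1,1]^n,\ \supp\xi\subseteq S\}.
\]
The infimum of $\langle g-F+F',\xi\rangle+\theta\sum_i(F_i+F_i')$ over $F,F'\in\cC$ equals $\langle g,\xi\rangle$ if $\xi\in B$, and $-\infty$ otherwise. This expression is affine in $\xi$ and in $(F,F')$, and the cube is compact. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
H_S(g)=\inf_{F,F'\in\cC}\Big\{\sum_{i\in S}|g_i-F_i+F_i'|+\theta\sum_{i=1}^n(F_i+F_i')\Big\}.
\end{equation}

We claim that for $t,t'\ge0$,
\begin{equation}\label{eq:point}
|g_i-t+t'|+\theta(t+t')\ \ge\ 1-g_i\big(\min\{t,1/\theta\}-\min\{t',1/\theta\}\big).
\end{equation}
If $t,t'\le1/\theta$, this follows from $|g_i-t+t'|\ge1-g_i(t-t')$. Otherwise $\theta(t+t')\ge1$. The bracket on the right equals $a(t-t')$ for some $a\in[0,1]$, and $-g_ia(t-t')\le|g_i-t+t'|$. So \eqref{eq:point} holds in both cases.

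Insert \eqref{eq:point} in \eqref{eq:dual}. Since $\cC$ is a cone and $g$ is symmetric, Lemma~\ref{lem:rad} gives
\[
\E H_S\ge|S|-2R/\theta=|S|-n/8 .
\]
If $|S|\ge7n/8$, bounded differences gives $\mathbb P(H_S\le n/2)\le\exp(-n/32)$. Choose $\alpha\le1/16$ so small that, for every $n\geq 1$, fewer than $\exp(n/32)$ subsets of $[n]$ have at most $2\alpha n$ elements. By a union bound, we can fix $g$ such that
\begin{equation}\label{eq:wide}
H_S(g)>n/2\qquad\text{whenever }|S^c|\le2\alpha n .
\end{equation}

Let $\xi$ maximize $\langle g,\xi\rangle$ over $2B\cap\prod_i[-b_i,b_i]$. The maximum is at most $n$. Put $S=\{i:|\xi_i|<b_i\}$. If $|S^c|\le2\alpha n$, then \eqref{eq:wide} provides $\xi'\in2B$, supported on $S$, with $\langle g,\xi'\rangle>n$. For small $t>0$, the point $(1-t)\xi+t\xi'$ is feasible and has a larger value, a contradiction. Hence $|\xi_i|=b_i$ for more than $2\alpha n$ indices, and one of $\pm\xi$ has the required properties.
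\end{proof}

\subsection{The pruning theorem}

The next theorem preserves the capped loss over a prescribed range of its values.

\begin{theorem}\label{thm:prune}
Let $V\subseteq\C^M$ be a subspace of dimension $N\ge1$. Let $0<\eps<1$, $0\le s_0\le s_1$ and $s_1\ge1$, and put
\[
a=\max\{1,s_0/N\},\qquad b=\min\{s_1,M/N\},\qquad L=\log_2(2+b/a).
\]
There is $\omega\in[0,\infty)^M$ with $|\supp\omega|\le C\eps^{-5}NL$ such that, for all $z\in V$,
\begin{align}
&\sum_i\omega_i\le(1+\eps)M,\qquad\Big|\sum_i(\omega_i-1)|z_i|^p\Big|\le\eps\|z\|_p^p\quad(p=1,2),\label{eq:norms}\\
&|\Gamma_\omega(z)-\Gamma(z)|\le\eps\,(\Gamma(z)+s_0)\qquad\text{whenever }\Gamma(z)\le s_1 .\label{eq:cap}
\end{align}
\end{theorem}

\begin{proof}
Call $\omega\in[0,\infty)^M$ \emph{$\delta$-good} if it satisfies \eqref{eq:norms} with $\delta$ in place of $\eps$, and
\begin{equation}\label{eq:good}
\Big|\sum_i(\omega_i-1)q(z_i)\Big|\le\delta\,(\Gamma(z)+s_0)\qquad\text{for all }z\in V\text{ with }\Gamma(z)\le s_1 .
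\end{equation}
The vector of ones is $0$-good.

\emph{One step.} Let $\omega$ be $\delta$-good with $\delta\le1/2$. Let $I=\supp\omega$ and $n=|I|=\vartheta NL$, where $\vartheta$ exceeds a large absolute constant. We construct a $(\delta+C\vartheta^{-2/5})$-good vector with at most $(1-\alpha)n$ nonzero entries.

For $i\in I$, let $u_i$ be the least power of two that is at least $\max\{\omega_i,1\}$. Then $u_i\le2\omega_i+1$, and $u_i<2\omega_i$ when $u_i>1$. Goodness implies
\begin{equation}\label{eq:u}
\sum_{I}u_i\le4M,\qquad\sum_Iu_i|z_i|^p\le4\|z\|_p^p,\qquad\sum_Iu_iq(z_i)\le7(\Gamma(z)+s_0),
\end{equation}
where the last bound assumes $\Gamma(z)\le s_1$.

Call $i$ \emph{light} if $u_i\le s_0N/n^2$. The sum of $u_i$ over the light indices is at most $s_0/\vartheta$. Call $i$ \emph{heavy} if it is not light and $u_i>8b$. The other indices satisfy $a(N/n)^2\le u_i\le8b$. We group them into \emph{classes} according to the value of $u_i$. The number of classes is at most
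\[
4+L+2\log_2(\vartheta L)\le CL\log\vartheta .
\]

A heavy index has $\omega_i>4b$, and there are two cases. If $b=M/N$, there are at most $N$ heavy indices, because $\sum_i\omega_i\le2M$. Otherwise $b=s_1$. Then $\Gamma(z)\le s_1$ implies $\sum_i\omega_iq(z_i)\le3s_1$ by \eqref{eq:good}. Hence $|z_i|<1$, and so $q(z_i)=2|z_i|-|z_i|^2$, at every heavy index.

Let $\cC\subseteq[0,\infty)^I$ be the convex cone generated by the following vectors, where $z\in V$ and $p\in\{1,2\}$:
\begin{enumerate}
\item[(i)] $(u_i)_i$ and $(u_i|z_i|^p)_i$;
\item[(ii)] for each class, $(u_iq(z_i))_i$ restricted to that class;
\item[(iii)] if $b=M/N$, the coordinate vectors of the heavy indices; otherwise, $(u_i|z_i|^p)_i$ restricted to the heavy indices.
\end{enumerate}
Lemma~\ref{lem:examples}(a) covers (i) and (iii). For $(u_i)_i$ we apply it to the span of the vector of ones, and for the coordinate vectors we apply it to their span. Lemma~\ref{lem:examples}(b) covers (ii), since $u_i$ is constant on a class. By Lemma~\ref{lem:examples}(c), $\cC$ is $d$-sketchable with $d\le CNL\log\vartheta\le n$. In particular, $\psi(d/n)\le C\vartheta^{-2/5}$.

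Apply Lemma~\ref{lem:colour} with $b_i=\omega_i/u_i$. It gives $\xi$ with $|\langle\xi,F\rangle|\le\theta\|F\|_1$ on $\cC$, where $\theta=C\vartheta^{-2/5}$. Set $\omega_i'=\omega_i+u_i\xi_i$ on $I$ and $\omega_i'=0$ elsewhere. Then $\omega'\ge0$ and $|\supp\omega'|\le(1-\alpha)n$. By (i) and \eqref{eq:u}, the relative errors in \eqref{eq:norms} increase by at most $4\theta$. If $\Gamma(z)\le s_1$, then treating the light indices, the classes and the heavy indices separately gives
\[
\Big|\sum_Iu_i\xi_iq(z_i)\Big|\le\frac{s_0}{\vartheta}+3\theta\sum_Iu_iq(z_i)\le C\vartheta^{-2/5}(\Gamma(z)+s_0).
\]
Here we used $2|t|+|t|^2\le3q(t)$ for $|t|\le1$. This completes the step.

\emph{Iteration.} Start from the vector of ones, and repeat the step while $\vartheta>\vartheta_0$. Since $\vartheta$ shrinks by a factor of at least $1/(1-\alpha)$ each time, the errors sum to at most $C\vartheta_0^{-2/5}$. Take $\vartheta_0$ to be a large constant multiple of $\eps^{-5}$. Then every vector produced is $(\eps^2/10)$-good, and the last one, $\omega$, has at most $\vartheta_0NL$ nonzero entries.

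\emph{Return to the capped loss.} For $\lambda>0$ we have $\lambda^2q(t/\lambda)=2\int_0^\lambda\min\{|t|,\tau\}\,d\tau$. Take $\lambda=1+\eps/2$ and $f(t)=(\lambda^2q(t/\lambda)-q(t))/\eps$. Then
\[
\min\{|t|,1\}\le f(t)\le(1+\eps/2)\min\{|t|,1\}.
\]
If $\Gamma(z)\le s_1$, applying \eqref{eq:good} to $z$ and to $z/\lambda$ gives
\[
\Big|\sum_i(\omega_i-1)f(z_i)\Big|\le\frac{\lambda^2+1}{\eps}\cdot\frac{\eps^2}{10}\,(\Gamma(z)+s_0)\le\frac\eps2\,(\Gamma(z)+s_0).
\]
The last two displays imply \eqref{eq:cap}.
\end{proof}

\section{Restarted NESTA on the pruned frame}\label{sec:nesta}

Throughout this section, $(A,W)$ has the rNSP of order $s$ with constants $\rho,\gamma$, and $\omega$ is given by Theorem~\ref{thm:prune} with
\begin{equation}\label{eq:params}
V=\operatorname{range}(W^*),\qquad\eps=\frac{1-\rho}{84},\qquad s_0=s,\qquad s_1=\frac s\eps .
\end{equation}
We put $\kappa=8/(1-\rho)$.

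\subsection{An error bound for feasible points}

\begin{lemma}\label{lem:sharp}
If $x$ and $x'$ are both feasible for \eqref{eq:qcbp}, then
\[
\|x'-x\|_2\le\frac{\kappa}{\sqrt s}\big(\|W^*x'\|_{1,\omega}-\|W^*x\|_{1,\omega}\big)+5\kappa\Big(\frac{\sigma_s(W^*x)}{\sqrt s}+\gamma\eta\Big).
\]
\end{lemma}

\begin{proof}
Write $z=W^*x$, $h=W^*(x'-x)$, $\sigma=\sigma_s(z)$ and $\Delta=\|z+h\|_{1,\omega}-\|z\|_{1,\omega}$. We may assume $h\ne0$. Let $S$ index $s$ entries of $h$ of largest modulus, and let $h_*$ be the smallest of their moduli. Set
\[
\tau=h_*+\frac{\eps\|h\|_1+\sigma}{s}.
\]
For each $i$,
\[
|z_i+h_i|-|z_i|\ge|h_i|-2\min\{|z_i|,|h_i|\}\ge2\min\{|h_i|,\tau\}-|h_i|-2\min\{|z_i|,\tau\}.
\]
The second inequality uses $\min\{|z_i|,|h_i|\}\le\min\{|z_i|,\tau\}+(|h_i|-\tau)_+$. Summing with weights gives
\begin{equation}\label{eq:Delta}
\Delta\ge2\tau\Gamma_\omega(h/\tau)-\|h\|_{1,\omega}-2\tau\Gamma_\omega(z/\tau).
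\end{equation}
The corresponding unweighted quantities satisfy
\[
sh_*+\|h_{S^c}\|_1\le\tau\Gamma(h/\tau)\le\|h\|_1,\qquad\tau\Gamma(z/\tau)\le s\tau+\sigma\le2s\tau .
\]
In particular, $\Gamma(h/\tau)$ and $\Gamma(z/\tau)$ are at most $s_1$. By \eqref{eq:norms} and \eqref{eq:cap}, removing the weights changes the right side of \eqref{eq:Delta} by at most
\[
\eps\,(3\|h\|_1+8s\tau)\le\eps\,(19\|h\|_1+8\sigma),
\]
because $s\tau\le2\|h\|_1+\sigma$. It follows that
\[
\Delta\ge\|h_{S^c}\|_1-\|h_S\|_1-21\eps\|h\|_1-5\sigma .
\]

Since $\|A(x'-x)\|_2\le2\eta$, the rNSP gives $\|h_S\|_1\le\frac{\rho}{1+\rho}\|h\|_1+2\gamma\eta\sqrt s$. Moreover, $\frac{1-\rho}{1+\rho}-21\eps\ge\frac{1-\rho}{4}$. Hence
\[
\frac{1-\rho}{4}\|h\|_1\le\Delta+5\sigma+4\gamma\eta\sqrt s .
\]
Finally, $\|h_{S^c}\|_2^2\le h_*\|h\|_1\le\|h\|_1^2/s$. By \eqref{eq:frame} and the rNSP,
\[
\|x'-x\|_2\le\|h_S\|_2+\|h_{S^c}\|_2\le\frac{2\|h\|_1}{\sqrt s}+2\gamma\eta .
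\]
Combining the last two displays, and using $4\kappa+2\le5\kappa$, proves the lemma.
\end{proof}

\subsection{Restarts and unrolling}

Let $H_\mu(t)$ be the Huber function, equal to $|t|^2/(2\mu)$ for $|t|\le\mu$ and to $|t|-\mu/2$ otherwise. Its gradient is $\mathcal T_\mu(t)=t/\max\{|t|,\mu\}$. Weighted NESTA applies Nesterov's method, over the feasible set of \eqref{eq:qcbp}, to
\[
f_\mu(x)=\sum_i\omega_iH_\mu(w_i^*x),\qquad\nabla f_\mu(x)=\sum_i\omega_i\mathcal T_\mu(w_i^*x)\,w_i .
\]
By \eqref{eq:frame} and \eqref{eq:norms}, $\nabla f_\mu$ is $(2\beta/\mu)$-Lipschitz and $0\le\|W^*x\|_{1,\omega}-f_\mu(x)\le M\mu$.

We use Nesterov's estimate \cite[Thm.~2]{Nes} in the form given in \cite[Sec.~3.1]{NA}. For a convex function $f$ with $\ell$-Lipschitz gradient and a starting point $z_0$, the iterate $x_T$ is feasible, and
\[
f(x_T)-f(x)\le\frac{2\ell\,\|x-z_0\|_2^2}{(T+1)^2}\qquad\text{for every feasible }x .
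\]
In our case this gives
\begin{equation}\label{eq:nesta}
\|W^*x_T\|_{1,\omega}-\|W^*x\|_{1,\omega}\le\frac{4\beta\|x-z_0\|_2^2}{\mu(T+1)^2}+M\mu .
\end{equation}

\begin{lemma}\label{lem:restart}
Let $0<r<1$ and $\zeta=5\kappa\max\{1,\gamma\}\chi$. Define $R_0=1$, $R_j=rR_{j-1}+\zeta$ and
\[
\mu_j=\frac{r\sqrt s\,R_{j-1}}{2\kappa M},\qquad T+1=\Big\lceil\frac{4\kappa}{r}\sqrt{\frac{\beta M}{s}}\Big\rceil .
\]
Let $x^{(0)}=0$, and let $x^{(j)}$ be the iterate $x_T$ of weighted NESTA with parameter $\mu_j$, started at $x^{(j-1)}$. If $y=Ax+e$ with $(x,e)\in\mathbb I$, then
\[
\|x-x^{(k)}\|_2\le R_k\le r^k+\frac{\zeta}{1-r}.
\]
If $AA^*=\nu I$, the map $y\mapsto x^{(k)}$ is a network with $5k(T+1)+1$ layers and width at most $|\supp\omega|+4N+2$.
\end{lemma}

\begin{proof}
We have $\|x-x^{(0)}\|_2\le R_0$. If $\|x-x^{(j-1)}\|_2\le R_{j-1}$, then each term on the right of \eqref{eq:nesta} is at most $r\sqrt s\,R_{j-1}/(2\kappa)$. Lemma~\ref{lem:sharp} then gives $\|x-x^{(j)}\|_2\le rR_{j-1}+\zeta=R_j$.

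In \cite[Sec.~4.2]{NA}, unweighted restarted NESTA is written as a network with $5k(T+1)+1$ layers. Its hidden layers have sizes $2N+M$, $2(N+m)$, $2(N+1)$, $3N+2$ and $3N+1$. The frame enters only through the map $v\mapsto W\mathcal T_\mu(W^*v)$, which is computed in the layers of size $2N+M$. Let $W_I$ consist of the columns indexed by $I=\supp\omega$. Replace this map by
\[
v\mapsto W_I\operatorname{diag}(\omega_I)\,\mathcal T_\mu(W_I^*v),
\]
and replace $\beta$ by $2\beta$ in the step size. The resulting network computes weighted NESTA, and these layers now have size $2N+|I|$. When $\eta=0$, the projection onto the feasible set is affine and needs no additional neurons. Since $m\le N$, the width bound follows.
\end{proof}

\section{Frames that cannot be pruned further}\label{sec:lower}

The logarithm in Theorem~\ref{thm:prune} counts the dyadic sizes that a weight can take. We now build a frame in which each of these sizes accounts for order $N$ indispensable vectors.

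Put $K=(1+1/\rho)^2$ and $N_0=\lfloor N/2\rfloor$, and assume $\Lambda\ge(12K)^2$. Call an integer $j$ a \emph{level} if
\[
\max\{1,Ks/N_0\}\le2^j\le\min\{s/2,\ M/(4N_0)\}.
\]
The ratio of the two bounds is at least $\Lambda/(6K)$. So there are at least $\frac12\log_2\Lambda$ levels.

At level $j$, choose as many disjoint subsets of $[N_0]$ of cardinality $\lceil Ks2^{-j}\rceil$ as possible, and call them \emph{groups}. Groups at different levels are regarded as distinct. The number $n_j$ of groups at level $j$ satisfies
\begin{equation}\label{eq:groups}
\frac{N_02^j}{4Ks}\le n_j\le\frac{N_02^j}{Ks}.
\end{equation}
Thus there are at most $N_0/K<N-N_0$ groups in total. We can therefore label the standard basis of $\C^N$ so that it consists of vectors $f_1,\dots,f_{N_0}$, one vector $e_G$ for each group $G$, and at least one unused vector.

Given $0<\delta<1$, take the following frame vectors:
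\begin{enumerate}
\item[(i)] for each level $j$, each group $G$ at that level and each $l\in G$, take $2^j$ copies of
\[
w_{G,l}=\frac{e_G+\delta^{j+1}f_l}{\sqrt{2^j|G|}};
\]
\item[(ii)] take every standard basis vector other than the $e_G$.
\end{enumerate}
These are at most $M/2+N\le M$ vectors. To obtain exactly $M$, replace one unused basis vector by a suitable number $t$ of copies, each scaled by $t^{-1/2}$.

As $\delta\to0$, the frame operator tends to the identity. So for small $\delta$, multiplying all vectors by a common factor of at most $2$ gives a matrix $W$ satisfying \eqref{eq:frame} with $\beta=2$. Let $A$ be $\sqrt\nu$ times the restriction to the coordinates other than the $e_G$, where $\nu=25M/(\gamma^2s)$. Then $AA^*=\nu I$, and $\ker A$ is spanned by the $e_G$.

\begin{lemma}\label{lem:nsp}
The pair $(A,W)$ has the rNSP of order $s$ with constants $\rho,\gamma$.
\end{lemma}

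\begin{proof}
Write $v=v_0+v_1$ with $v_0\in\ker A$ and $v_1\perp\ker A$, and let $h=W^*v$. The vector $W^*v_0$ is constant on disjoint blocks of at least $Ks$ entries and vanishes elsewhere. Hence $\|W^*v_0\|_1\ge\sqrt{Ks}\,\|W^*v_0\|_2$. Also $\|W^*v_1\|_2\le\sqrt2\|v_1\|_2$. For $|S|\le s$ we obtain
\[
\sqrt K\|h\|_2\le\frac{\|h_{S^c}\|_1}{\sqrt s}+\|h\|_2+\sqrt2\big(\sqrt{M/s}+\sqrt K\big)\|v_1\|_2 .
\]
Since $\sqrt K-1=1/\rho$, this gives
\[
\|h\|_2\le\frac{\rho}{\sqrt s}\|h_{S^c}\|_1+5\sqrt{M/s}\,\|v_1\|_2 .
\]
The last term equals $\gamma\|Av\|_2$.
\end{proof}

For a weighted subframe $\omega$ and a group $G$, let $J_G$ be the set of $l\in G$ such that some copy of $w_{G,l}$ has positive weight.

\begin{lemma}\label{lem:fail}
Let $\delta<1/(2MD)$. Suppose that $|J_G|\le s2^{-j-1}$ for some group $G$ at level $j$. Then there are $x$ with $\|x\|_2\le1$ and a minimizer $\hat x$ of \eqref{eq:qcbp}, with $y=Ax$ and $\eta=0$, such that $\|x-\hat x\|_2>D\sigma_s(W^*x)/\sqrt s$.
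\end{lemma}

\begin{proof}
If $J_G$ is empty, take $x=0$ and $\hat x=e_G$. Otherwise let
\[
x=|J_G|^{-1/2}\sum_{l\in J_G}f_l .
\]
The frame vectors of type (ii), together with those at levels at most $j$, give at most $2^{j+1}|J_G|\le s$ nonzero coefficients. Every other coefficient has modulus at most $2\delta^{j+2}$. Hence $\sigma_s(W^*x)\le2M\delta^{j+2}$.

The feasible points are $x+\sum_{G'}t_{G'}e_{G'}$. Each frame vector involves at most one $e_{G'}$, so the objective is a sum of functions of the separate variables $t_{G'}$. The function of $t_G$ is a positive multiple of $\big|t_G+\delta^{j+1}|J_G|^{-1/2}\big|$. Every minimizer therefore satisfies
\[
\|x-\hat x\|_2\ge\frac{\delta^{j+1}}{\sqrt s}>\frac{2MD\,\delta^{j+2}}{\sqrt s}\ge\frac{D\,\sigma_s(W^*x)}{\sqrt s}.\qedhere
\]
\end{proof}

\section{Final arguments}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\omega$ by Theorem~\ref{thm:prune} with the parameters \eqref{eq:params}. These depend only on $W$, $s$ and $\rho$. We have
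\[
\frac ba\le\frac1\eps\min\{s,M/N\}\,\min\{1,N/s\}=\frac\Lambda\eps ,
\]
so $|\supp\omega|\le C_\rho N\log(2\Lambda)$. Part (a) is Lemma~\ref{lem:sharp} with $x'=\hat x$, and part (b) follows from Lemma~\ref{lem:restart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the pair from Section~\ref{sec:lower}, with $\delta$ sufficiently small. It has the rNSP by Lemma~\ref{lem:nsp}. If Lemma~\ref{lem:fail} does not apply to $\omega$, then $|J_G|>s2^{-j-1}$ for every level $j$ and every group $G$ at that level. By \eqref{eq:groups}, each level then contributes at least $N_0/(8K)$ vectors to the subframe. Its size is therefore at least $N_0\log_2\Lambda/(16K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound is Theorem~\ref{thm:prune} with $V=\operatorname{range}(W^*)$, $s_0=0$ and $s_1=M$.

For the lower bound, let $J=\lfloor\log_2(1+M/N)\rfloor$ and $\delta=1/(100M)$. For each standard basis vector $f_l$ of $\C^N$ and each $0\le j<J$, take $2^j$ copies of $\delta^jf_l$. Add zero vectors to reach $M$ in total.

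Suppose that \eqref{eq:all} holds with $\eps=1/4$, and fix $l$. Let $P_j$ be the total weight on the copies of $f_l,\delta f_l,\dots,\delta^jf_l$, and let $P_{-1}=0$. Taking $x=tf_l$ with $t$ large shows that $P_{J-1}\le2M$. Taking $x=\delta^{-j}f_l$ then gives
\[
\tfrac34(2^{j+1}-1)-\tfrac1{50}\le P_j\le\tfrac54\big(2^{j+1}-1+\tfrac1{100}\big).
\]
These bounds imply $P_j>P_{j-1}$ for every $0\le j<J$. So each of the $NJ$ pairs $(l,j)$ contributes a vector to the subframe.
\end{proof}

\section{Conclusions}

Under the robust null space property, a frame of any redundancy can be replaced by a weighted subframe of redundancy $O(\log(2\Lambda))$ without changing the class of signals that are stably recovered. This order is optimal, and it gives NESTANets whose width is bounded independently of the number of frame vectors.

Three questions remain. The first is whether the weights can be found in polynomial time, since our proof optimizes over a convex set for which we have no efficient separation procedure. The second is whether the logarithm can be avoided by an analysis operator whose vectors are not taken from the given frame. The third is the correct dependence on $\eps$ in Theorem~\ref{thm:all}, which we have not optimized.

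\begin{thebibliography}{99}
\bibitem{ACN} B.~Adcock, M.~J.~Colbrook and M.~Neyra-Nesterenko. Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.
\bibitem{BSS} J.~Batson, D.~A.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BBC} S.~Becker, J.~Bobin and E.~J.~Cand\`es. NESTA: A fast and accurate first-order method for sparse recovery. \emph{SIAM J. Imaging Sci.} 4, 2011.
\bibitem{BG} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. \emph{STOC}, 2025.
\bibitem{CENR} E.~J.~Cand\`es, Y.~C.~Eldar, D.~Needell and P.~Randall. Compressed sensing with coherent and redundant dictionaries. arXiv:1005.2613.
\bibitem{CD} X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. \emph{COLT}, 2021.
\bibitem{CWW} K.~L.~Clarkson, R.~Wang and D.~P.~Woodruff. Dimensionality reduction for Tukey regression. \emph{ICML}, 2019.
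\bibitem{CAH} M.~J.~Colbrook, V.~Antun and A.~C.~Hansen. The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem. \emph{Proc. Natl. Acad. Sci. USA} 119, 2022.
\bibitem{ES} R.~Eldan and M.~Singh. Efficient algorithms for discrepancy minimization in convex sets. \emph{Random Structures Algorithms} 53, 2018.
\bibitem{GKM} M.~Genzel, G.~Kutyniok and M.~M\"arz. $\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed? arXiv:1710.04952.
\bibitem{HRS} S.~B.~Hopkins, P.~Raghavendra and A.~Shetty. Matrix discrepancy from quantum communication. \emph{STOC}, 2022.
\bibitem{Ind} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
\bibitem{JLLS} A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu and A.~Sidford. Sparsifying generalized linear models. \emph{STOC}, 2024.
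\bibitem{KNW} D.~M.~Kane, J.~Nelson and D.~P.~Woodruff. On the exact space complexity of sketching and streaming small norms. \emph{SODA}, 2010.
\bibitem{KPS} S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. \emph{SODA}, 2024.
\bibitem{Ma} J.~Ma. Stable reconstructions for the analysis formulation of $\ell^p$-minimization using redundant systems. arXiv:1509.05512.
\bibitem{Nes} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{NA} M.~Neyra-Nesterenko and B.~Adcock. NESTANets: Stable, accurate and efficient neural networks for analysis-sparse inverse problems. arXiv:2203.00804.
\bibitem{PPP} A.~Parulekar, A.~Parulekar and E.~Price. L1 regression with Lewis weights subsampling. \emph{APPROX/RANDOM}, 2021.
\bibitem{PW} S.~Pettie and D.~Wang. Sketching, moment estimation, and the L\'evy--Khintchine representation theorem. \emph{ITCS}, 2025.
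\bibitem{RR20} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{SODA}, 2020.
\bibitem{RR26} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint, 2026. (Cited from memory; not used in the proofs.)
\bibitem{Rot} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{Tal} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 1990.
\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
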